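\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\mus}{\mu^\star}
\newcommand{\ws}{w^\star}
\newcommand{\normtwo}[1]{\left\|#1\right\|_2}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\hat}{\widehat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Robust Mean Estimation via Gradient Descent:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit a theorem of Cheng, Diakonikolas, Ge, and Soltanolkotabi on estimating a high-dimensional mean from adversarially corrupted samples. The theorem concerns the non-convex problem of reweighting the samples to minimize the spectral norm of their covariance. It says that every approximate stationary point gives an accurate mean, and that gradient descent therefore solves the estimation task.

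We give a short, self-contained proof. Earlier proofs rest on a separately established lemma that converts small covariance into an accurate mean. We obtain both this implication and the consequence of stationarity from a single estimate, for the second moment of the inliers about an arbitrary center. We apply it once at the weighted mean and once at a point far beyond it, and subtract.
\end{abstract}

\section{Introduction} \label{sec:intro}

A few corrupted data points can ruin the empirical mean, and in high dimensions they need not look unusual one at a time. Robust mean estimation asks for an efficient estimator whose error depends on the fraction of corruptions but not on the dimension. We use the standard model for this task.

\begin{definition}[Strong Contamination Model] \label{def:adv}
First, $N$ independent samples are drawn from a distribution on $\R^d$. An adversary who sees all of them then overwrites at most $\eps N$ with points of its choice. The resulting list $X_1,\ldots,X_N$ is called \emph{$\eps$-corrupted}. The untouched samples are \emph{inliers} and the others are \emph{outliers}.
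\end{definition}

Robust statistics goes back to Tukey and Huber~\cite{Tukey60,Huber64}, and the first efficient high-dimensional estimators are due to~\cite{DKKLMS16,LRV16}. For samples from $\NN(\mus,I)$, the algorithms of~\cite{DKKLMS16} achieve error $O(\eps\sqrt{\log(1/\eps)})$. Cheng, Diakonikolas, Ge, and Soltanolkotabi~\cite{CDGS20} showed that gradient descent on a natural non-convex objective does equally well, because this objective has no bad stationary points.

Later work~\cite{ZJS20,CDGGKS22} shortened the part of their proof that uses stationarity. The other part, which passes from the objective value to the estimation error, remained a separate argument with its own tools. This suggests the following question:
\begin{quote}
\it Can both parts be read off from one elementary estimate?
\end{quote}
We show that they can. They are the same estimate, evaluated at two different points.

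\subsection{Overview of Results and Proof} \label{ssec:results}

For a probability vector $w\in\R^N$, let $\mu_w$ and $\Sigma_w$ be the mean and covariance of the samples weighted by $w$. The formulation of~\cite{CDGS20} is
\begin{equation} \label{eqn:problem}
\min_{w\in\KK}\; f(w):=\normtwo{\Sigma_w}, \qquad
\KK=\Delta_{N,2\eps}:=\Big\{w\in\R^N : \sum_i w_i=1,\ \ 0\le w_i\le \tfrac{1}{(1-2\eps)N}\Big\}.
\end{equation}
As in that paper, $\eps$ is below a small universal constant. The next two statements hold with high probability for an $\eps$-corrupted set of $N=\tilde\Omega(d/\eps^2)$ samples from $\NN(\mus,I)$.

\begin{theorem}[\cite{CDGS20}, informal] \label{thm:inf-struct}
Every approximate stationary point $w$ of~\eqref{eqn:problem} satisfies $\normtwo{\mu_w-\mus}=O(\eps\sqrt{\log(1/\eps)})$.
\end{theorem}

The formal versions are Theorems~\ref{thm:exact} and~\ref{thm:approx}. For exact stationary points, the whole argument fits here. Let $k=1/(3\eps)$ and $\delta=\Theta(\eps\log(1/\eps))$. Project the data onto any line, with $\mus$ as the origin. The usual concentration bounds say that the weighted second moment of the inliers about any point $b$ is
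\[
1+b^2\pm\big(2\delta+b^2/k\big).
\]
Let $r=\normtwo{\mu_w-\mus}$, and let $y_i$ be the projections in the direction of $\mu_w-\mus$. Then
\[
1-2\delta+(k^2-k)r^2
\;\le\; \sum_{i=1}^N w_i(y_i-kr)^2
\;\le\; f(w)+(k-1)^2r^2
\;\le\; 1+2\delta+2r^2+(k-1)^2r^2 .
\]
The first step drops the outliers and uses the estimate at the distant center $b=kr$. The second holds because the $y_i$ have weighted mean $r$ and variance at most $f(w)$. For the third, stationarity bounds $f(w)$ by a second moment of the inliers about $\mu_w$, and we use the estimate again, now with $|b|\le r$. Comparing the two ends gives $(k-3)r^2\le4\delta$, so $r=O(\sqrt{\eps\delta})$.

The same two evaluations give the algorithmic theorems of~\cite{CDGS20}.

\begin{theorem} \label{thm:inf-algo}
After a standard preprocessing step, and from any starting point in $\KK$, projected sub-gradient descent on~\eqref{eqn:problem} finds $w$ with $\normtwo{\mu_w-\mus}=O(\eps\sqrt{\log(1/\eps)})$ within $\tilde O(d^2/\eps)$ iterations. So does projected gradient descent on the softmax version of the objective.
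\end{theorem}

This implies the bounds $\tilde O(N^2d^4)$ and $\tilde O(Nd^3/\eps)$ stated in~\cite{CDGS20} for these two methods.

\subsection{Related Work} \label{ssec:prior}

All previous proofs of Theorem~\ref{thm:inf-struct} that we know use a form of the \emph{certificate lemma} of~\cite{DKKLMS16}, which says that a small value of $f(w)$ forces $\mu_w$ to be near $\mus$. The original proof~\cite{CDGS20} imports this lemma and then exhibits an outlier and an inlier whose partial derivatives contradict stationarity.

The closest work is that of Zhu, Jiao, and Steinhardt~\cite{ZJS20}. They test stationarity against a single good weight vector, and our use of stationarity is theirs. They finish with two further lemmas, which bound the total variation distance between feasible weights and the distance between the means of nearby distributions. This gives error $O(\sqrt\eps)$, and they treat the identity covariance case separately. Cheng et al.~\cite[Section~3 and Appendix~D]{CDGGKS22} simplify~\cite{CDGS20} by moving $w$ toward the uniform weights on the inliers, a step we borrow in Section~\ref{ssec:approx}. Their proof combines the formula for the covariance of a mixture with a certificate lemma that controls its rank-one term. Oliveira, Rico, and Thompson~\cite{ORT26} develop a quantitative landscape theory for heavy-tailed data, also built on a certificate lemma.

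The usual proof of the certificate lemma~\cite[Lemmas~2.4 and~2.5]{DK19} conditions on the inliers and on the outliers, and introduces the mean and covariance of each part. It applies the mixture formula, bounds the distance between the two means, and converts that distance into an error bound. Our proof replaces all of these steps by the substitution $b=kr$ in an estimate that the stationarity step needs anyway. The resulting inequality (Lemma~\ref{lem:far}) contains the certificate lemma. No moment of the outliers is ever defined, and no total variation bound or mixture formula is used.

The estimate itself is not new. It appears, in essence, in~\cite[Lemma~3.1]{CDG19}, where it bounds the value of a semidefinite program centered at a guess for the mean. Shifting the center of a second moment is also a classical device, familiar from the proof of Cantelli's inequality. Our contribution is to observe that these two ideas give the entire theorem.

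For the algorithm we use the regret argument of~\cite{Zin03}. Regret analyses of robust mean estimation were given in~\cite{ZJS20,HLZ20}, and a rate of the same form as ours appears in~\cite{ORT26}. We claim no novelty for the iteration count.

\subsection{Roadmap}

Section~\ref{sec:prelims} states the condition on the inliers and the definitions of stationarity. Section~\ref{sec:struc} proves the structural theorems, and Section~\ref{sec:algo} analyzes gradient descent. Section~\ref{sec:conc} concludes. Appendix~\ref{apx:cond} proves the standard concentration bounds and checks that our hypothesis follows from those of~\cite{CDGS20}. Appendix~\ref{apx:softmax} treats the softmax objective.

\section{Preliminaries and Background} \label{sec:prelims}

\paragraph{Notation.}
We write $\normtwo{\cdot}$ for the Euclidean norm of a vector and the spectral norm of a matrix, $A\bullet B$ for $\tr(A^\top B)$, and $\mathbf 1$ for the all-ones vector. Euclidean projection onto $\KK$ is denoted by $\PP_\KK$.

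\paragraph{Framework.}
Throughout,
\[
0<\eps\le 1/15, \qquad k:=\frac1{3\eps}\ge5 .
\]
The matrix $X\in\R^{d\times N}$ has columns $X_i$, so that $\mu_w=Xw$ and $\Sigma_w=X\diag(w)X^\top-\mu_w\mu_w^\top$. Let $G$ be the index set of the inliers, and let $\ws\in\KK$ be the uniform distribution on $G$.

Every $w\in\KK$ puts weight at most $\eps/(1-2\eps)\le2\eps$ outside $G$. It also satisfies $\normtwo{w-\mathbf 1/N}^2=\normtwo{w}^2-\frac1N\le\frac{2\eps}{(1-2\eps)N}$. By the triangle inequality,
\begin{equation} \label{eqn:diam}
\normtwo{w-\ws}^2\le 10\eps/N .
\end{equation}

\paragraph{Background on Robust Mean Estimation.}
We work under the usual stability condition on the inliers~\cite{DKKLMS16,CDG19}, with a parameter $\delta\ge\eps$. For every $w\in\KK$ and every unit vector $v$, the projections $y_i=v^\top(X_i-\mus)$ must satisfy
\begin{equation} \label{eqn:stable}
\Big|\sum_{i\in G}w_iy_i\Big|\le\sqrt{\eps\delta}
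\qquad\text{and}\qquad
\Big|\sum_{i\in G}w_iy_i^2-1\Big|\le\delta .
\end{equation}

\begin{lemma}[Gaussian samples are stable] \label{lem:gauss}
Let $0<\tau<1$ and $N\ge(d+\ln\frac1{\eps\tau})/\eps^2$. With probability at least $1-\tau$, an $\eps$-corrupted set of $N$ samples from $\NN(\mus,I)$ satisfies Condition~\eqref{eqn:stable} with $\delta=O(\eps\log(1/\eps))$.
\end{lemma}

This fact is standard, and we include a proof in Appendix~\ref{apx:cond}. We use Condition~\eqref{eqn:stable} only through the following consequence, which comes from expanding the square. For every $b\in\R$,
\begin{equation} \label{eqn:key}
\Big|\sum_{i\in G}w_i(y_i-b)^2-(1+b^2)\Big|
\;\le\; \delta+2|b|\sqrt{\eps\delta}+2\eps b^2
\;\le\; 2\delta+\frac{b^2}{k}.
\end{equation}
The last step is $2|b|\sqrt{\eps\delta}\le\delta+\eps b^2$.

\begin{remark}[Distributional Assumptions]
The theorems below are deterministic and apply to any data satisfying~\eqref{eqn:stable}. The deterministic hypotheses of~\cite{CDGS20} imply~\eqref{eqn:stable} with $\delta=O(\eps\log(1/\eps))$. Inliers with bounded empirical covariance and an empirical mean within $O(\sqrt\eps)$ of $\mus$ satisfy it with $\delta=O(1)$. Both facts follow from Lemma~\ref{lem:compare}.
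\end{remark}

\paragraph{Definitions of Stationarity.}
Let $F(w,u)=u^\top\Sigma_wu$, so that $f(w)=\max_{\normtwo u=1}F(w,u)$. Differentiation gives
\begin{equation} \label{eqn:grad}
\nabla_wF(w,u)_i=\big(u^\top(X_i-\mu_w)\big)^2-(u^\top\mu_w)^2 .
\end{equation}
The last term does not depend on $i$, so it cancels against any difference of probability vectors. The following two notions are those of~\cite{CDGS20}.

\begin{definition}[First-order stationary point] \label{def:stat}
A point $w\in\KK$ is \emph{stationary} if some unit vector $u$ with $F(w,u)=f(w)$ satisfies $\nabla_wF(w,u)^\top(\tilde w-w)\ge0$ for all $\tilde w\in\KK$.
\end{definition}

\begin{definition}[Approximate stationary point] \label{def:approx}
Let $\beta=2\normtwo X^2$, and define the Moreau envelope
\[
f_\beta(w)=\min_{\tilde w\in\KK}\ \big(f(\tilde w)+\beta\normtwo{w-\tilde w}^2\big), \qquad w\in\R^N .
\]
A point $w\in\KK$ is \emph{$\gamma$-approximately stationary} if $\normtwo{\nabla f_\beta(w)}\le\gamma$.
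\end{definition}

\section{Structural Result: Stationary Points Are Accurate} \label{sec:struc}

This section proves the following two theorems.

\begin{theorem}[Stationary points] \label{thm:exact}
Assume Condition~\eqref{eqn:stable}. Every stationary point $w\in\KK$ satisfies $\normtwo{\mu_w-\mus}\le\sqrt{30\eps\delta}$.
\end{theorem}

\begin{theorem}[Approximate stationary points] \label{thm:approx}
Assume Condition~\eqref{eqn:stable} with $\delta\le1/4$. Every $\gamma$-approximately stationary point $w\in\KK$ satisfies $\normtwo{\mu_w-\mus}=O(\sqrt{\eps\delta}+\gamma/\sqrt N)$.
\end{theorem}

In the Gaussian setting, $\delta=O(\eps\log(1/\eps))$ and $N\ge\ln(1/\eps)/\eps^2$. For small $\eps$ and $\gamma=O(\log(1/\eps))$, both bounds are then $O(\eps\sqrt{\log(1/\eps)})$. These are Theorems~3.1 and~3.2 of~\cite{CDGS20}.

Both proofs use two instances of~\eqref{eqn:key}. In the next two lemmas, $w$ is any point of $\KK$ and $r=\normtwo{\mu_w-\mus}$.

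\begin{lemma}[Distant center] \label{lem:far}
We have $f(w)\ge1-2\delta+(k-1)r^2$.
\end{lemma}

\begin{lemma}[Nearby center] \label{lem:near}
For every unit vector $u$, we have $\sum_i\ws_i\big(u^\top(X_i-\mu_w)\big)^2\le1+2\delta+2r^2$.
\end{lemma}

The lemmas are proved in Section~\ref{ssec:centers}. Theorem~\ref{thm:exact} follows by subtracting one from the other.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Take $\tilde w=\ws$ in Definition~\ref{def:stat}. By~\eqref{eqn:grad},
\[
f(w)=\sum_iw_i\big(u^\top(X_i-\mu_w)\big)^2\le\sum_i\ws_i\big(u^\top(X_i-\mu_w)\big)^2 .
\]
Lemmas~\ref{lem:far} and~\ref{lem:near} now give $(k-3)r^2\le4\delta$, and $k-3\ge 2k/5=2/(15\eps)$.
\end{proof}

\subsection{Evaluating the Second Moment at Two Centers} \label{ssec:centers}

\begin{proof}[Proof of Lemma~\ref{lem:far}]
Write $\mu_w-\mus=rv$ with $v$ a unit vector. Under $w$, the numbers $y_i=v^\top(X_i-\mus)$ have mean $r$ and variance at most $f(w)$. Dropping the outliers and applying~\eqref{eqn:key} with $b=kr$, we get
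\[
f(w)+(k-1)^2r^2\;\ge\;\sum_{i=1}^Nw_i(y_i-kr)^2\;\ge\;1-2\delta+k(k-1)r^2 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:near}]
Apply~\eqref{eqn:key} with weights $\ws$, direction $u$, and center $b=u^\top(\mu_w-\mus)$, which satisfies $|b|\le r$.
\end{proof}

\subsection{Allowing Approximate Stationarity} \label{ssec:approx}

We apply the same two lemmas at the point that attains the minimum in the Moreau envelope.

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Let $\hat w$ attain the minimum defining $f_\beta(w)$. The function $x\mapsto f(\hat w)+\beta\normtwo{x-\hat w}^2$ lies above $f_\beta$ and touches it at $w$. The two gradients therefore agree at $w$, and $2\beta\normtwo{w-\hat w}\le\gamma$.

Let $\hat r=\normtwo{\mu_{\hat w}-\mus}$ and $w_t=(1-t)\hat w+t\ws$ for $0<t\le1$. In every direction, the variance under $w_t$ is at most the second moment about $\mu_{\hat w}$, which is linear in the weights. Lemma~\ref{lem:near} and then Lemma~\ref{lem:far} give
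\[
f(w_t)\le(1-t)f(\hat w)+t(1+2\delta+2\hat r^2)\le f(\hat w)-t\big((k-3)\hat r^2-4\delta\big).
\]
On the other hand, the minimality of $\hat w$ gives
\[
f(w_t)-f(\hat w)\ge\beta\normtwo{w-\hat w}^2-\beta\normtwo{w-w_t}^2\ge-t\gamma\normtwo{\ws-\hat w}-t^2\beta\normtwo{\ws-\hat w}^2 .
\]
Divide by $t$, let $t\to0$, and use~\eqref{eqn:diam} and $\eps\le\delta$:
\[
(k-3)\hat r^2\le4\delta+\gamma\sqrt{10\eps/N}\le5\delta+3\gamma^2/N .
\]
Thus $\hat r=O(\sqrt{\eps\delta}+\gamma/\sqrt N)$.

It remains to pass from $\hat w$ to $w$. Since $XX^\top\succeq|G|\,\Sigma_{\ws}$, Lemma~\ref{lem:far} gives $\normtwo X^2\ge|G|(1-2\delta)\ge N/4$. Hence
\[
\normtwo{\mu_w-\mu_{\hat w}}\le\normtwo X\cdot\frac{\gamma}{2\beta}=\frac{\gamma}{4\normtwo X}\le\frac{\gamma}{2\sqrt N}. \qedhere
\]
\end{proof}

\section{Algorithmic Result: Convergence of Gradient Descent} \label{sec:algo}

We treat the spectral norm and its softmax together. Call a positive semidefinite matrix $Y$ of trace one \emph{admissible at $w$} if
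\[
Y\bullet\Sigma_w\ge(1-\eps)f(w)-\eps .
\]
The choice $Y=uu^\top$, for a unit vector $u$ with $F(w,u)\ge(1-\eps)f(w)$, turns Algorithm~\ref{alg:pgd} into the sub-gradient method of~\cite{CDGS20}. Appendix~\ref{apx:softmax} shows that the softmax gradient also comes from an admissible matrix.

\begin{algorithm}[h]
\caption{Projected gradient descent on the weights}
\label{alg:pgd}
\begin{algorithmic}
  \STATE {\bf Input:} samples $X_1,\ldots,X_N$, any $w_0\in\KK$, step size $\eta>0$, and iteration count $T$.
  \FOR{$t=0$ {\bf to} $T-1$}
    \STATE Choose $Y_t$ admissible at $w_t$.
    \STATE $w_{t+1}=\PP_\KK\big(w_t-\eta\,\nabla_w(Y_t\bullet\Sigma_w)|_{w=w_t}\big)$.
  \ENDFOR
  \STATE {\bf return} the iterate among $w_0,\ldots,w_{T-1}$ with the smallest value of $f$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Gradient descent finds an accurate mean] \label{thm:pgd}
Assume Condition~\eqref{eqn:stable}, and suppose that $\normtwo{X_i-X_j}\le D$ for all $i,j$. If $\eta\le\eps/(ND^4)$ and $T\ge1/(\eta N)$, then the output $w$ of Algorithm~\ref{alg:pgd} satisfies $\normtwo{\mu_w-\mus}\le\sqrt{135\eps\delta}$.
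\end{theorem}

Every admissible $Y$ is a convex combination of matrices $uu^\top$ with $\normtwo u=1$. By~\eqref{eqn:grad}, the gradient of $Y\bullet\Sigma_w$ therefore differs by a multiple of $\mathbf 1$ from the vector $g$ with entries
\[
g_i=(X_i-\mu_w)^\top Y(X_i-\mu_w)\in[0,D^2].
\]
The next lemma bounds the error and the objective in terms of $g^\top(w-\ws)$.

\begin{lemma} \label{lem:gap}
Let $w\in\KK$, let $Y$ be admissible at $w$, and put $e(w)=f(w)-1+2\delta$. Then
\[
(k-1)\normtwo{\mu_w-\mus}^2\;\le\; e(w)\;\le\;3\,g^\top(w-\ws)+18\delta .
\]
\end{lemma}

\begin{proof}
The first inequality is Lemma~\ref{lem:far}. Since $k\ge5$, it gives $0\le 2r^2\le e(w)/2$, where $r=\normtwo{\mu_w-\mus}$. Averaging Lemma~\ref{lem:near} over the eigenvectors of $Y$ then gives $g^\top\ws\le1+2\delta+e(w)/2$. Admissibility gives $g^\top w=Y\bullet\Sigma_w\ge f(w)-\eps(e(w)+2)$. Subtracting,
\[
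g^\top(w-\ws)\ge(\tfrac12-\eps)e(w)-4\delta-2\eps\ge\tfrac13e(w)-6\delta . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pgd}]
Let $g_t$ be the vector $g$ at step $t$. Adding a multiple of $\mathbf 1$ does not change a projection onto $\KK$, so $w_{t+1}=\PP_\KK(w_t-\eta g_t)$. Projection does not increase the distance to $\ws$, and hence
\begin{equation} \label{eqn:step}
2\eta\,g_t^\top(w_t-\ws)\le\normtwo{w_t-\ws}^2-\normtwo{w_{t+1}-\ws}^2+\eta^2ND^4 .
\end{equation}
Summing over $t$ and using~\eqref{eqn:diam}, we find some $t<T$ with
\[
g_t^\top(w_t-\ws)\le\frac{5\eps}{\eta NT}+\frac{\eta ND^4}{2}\le6\delta .
\]
By Lemma~\ref{lem:gap}, the output $w$ satisfies $(k-1)\normtwo{\mu_w-\mus}^2\le e(w)\le e(w_t)\le36\delta$. Finally, $k-1\ge4/(15\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inf-algo}]
As in~\cite{CDGS20}, we bound $D$ using the coordinate-wise median. Let $s=\sqrt{2\ln(2Nd/\tau)}$. With probability at least $1-\tau$, every inlier is within $s$ of $\mus$ in every coordinate. The same then holds for the coordinate-wise median $m$, since the inliers form a majority.

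Clip the $j$-th coordinate of every sample to $[m_j-2s,\,m_j+2s]$, for each $j$. This changes only outliers, so it preserves Condition~\eqref{eqn:stable}, and it allows us to take $D=4s\sqrt d$. Now apply Lemma~\ref{lem:gauss} and Theorem~\ref{thm:pgd} with $\eta=\eps/(ND^4)$ and $T=\lceil D^4/\eps\rceil=\tilde O(d^2/\eps)$.
\end{proof}

\section{Discussion} \label{sec:conc}

The proof reduces the absence of bad stationary points to a comparison of two coefficients. Up to $O(\delta)$, an error of size $r$ raises the objective above $1$ by at least $(k-1)r^2$, while stationarity permits a rise of only $2r^2$. When $\eps$ is small, $k$ is large, and so $r$ must be small.

We have not optimized the constant $1/15$. Some restriction on $\eps$ is necessary, and the sharp threshold for the formulation over $\Delta_{N,\eps}$ is determined in~\cite{ZJS20}. It would be interesting to know whether a distant center also shortens the analyses of robust regression and covariance estimation.

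\appendix

\section{Verifying the Condition in Section~\ref{sec:prelims}} \label{apx:cond}

This appendix concerns only the uncorrupted samples, and its arguments are standard; compare~\cite{DKKLMS16,DKP20}. We use the following bound~\cite[Theorem~II.13]{DS01}. Let $A$ be an $n\times d$ matrix of independent standard Gaussians, and let $t\ge0$. Then $\normtwo A\le\sqrt n+\sqrt d+t$ except with probability at most $e^{-t^2/2}$. If $n\ge d$, the same holds for the event $\sigma_{\min}(A)\ge\sqrt n-\sqrt d-t$.

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Let $Z_1,\ldots,Z_N$ be the samples before corruption, minus $\mus$. Put $m=\lceil3\eps N\rceil\le4\eps N$. We apply the bounds above with $t=\eps\sqrt{2N}$ to the matrix with rows $Z_i$, and we apply the norm bound with the same $t$ to the single row $N^{-1/2}\sum_iZ_i$. We also apply the norm bound with $t^2=2m\ln(1/\eps)+2\eps^2N$ to each of the $\binom Nm\le\eps^{-m}$ submatrices with $m$ rows. The total failure probability is at most $4e^{-\eps^2N}\le\tau$.

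Suppose that none of these bounds fails, and recall that $d\le\eps^2N$. For every unit vector $v$, the numbers $z_i=v^\top Z_i$ then satisfy
\[
\Big|\frac1N\sum_iz_i\Big|\le4\eps,\qquad
\Big|\frac1N\sum_iz_i^2-1\Big|\le7\eps,\qquad
\max_{|J|=m}\frac1N\sum_{i\in J}z_i^2\le\delta_0,
\]
where $\delta_0=O(\eps\log(1/\eps))$.

Given $w\in\KK$, let $a_i=\frac1N-(1-2\eps)w_i$ for $i\in G$ and $a_i=\frac1N$ otherwise. Then $0\le a_i\le\frac1N$ and $\sum_ia_i\le3\eps$. Hence $0\le\sum_ia_iz_i^2\le\delta_0$, and Cauchy--Schwarz gives $|\sum_ia_iz_i|\le\sqrt{3\eps\delta_0}$. Since $y_i=z_i$ on $G$, Condition~\eqref{eqn:stable} follows from
\[
(1-2\eps)\sum_{i\in G}w_iy_i^j=\frac1N\sum_iz_i^j-\sum_ia_iz_i^j \qquad (j=1,2). \qedhere
\]
\end{proof}

The next lemma is needed only to compare hypotheses.

\begin{lemma} \label{lem:compare}
Suppose that the second inequality in~\eqref{eqn:stable} holds, for all $w$ and $v$, with a parameter $\delta_0\ge\eps$. Suppose also that $\normtwo{\mu_{\ws}-\mus}=O(\sqrt{\eps\delta_0})$. Then Condition~\eqref{eqn:stable} holds with $\delta=O(\delta_0)$.
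\end{lemma}

\begin{proof}
For $i\in G$, let $a_i=\ws_i-(1-2\eps)w_i\ge0$. Then $\sum_{i\in G}a_i\le3\eps$ and
\[
\sum_{i\in G}a_iy_i^2\le1+\delta_0-(1-2\eps)(1-\delta_0)\le4\delta_0 .
\]
By Cauchy--Schwarz, $(1-2\eps)\big|\sum_{i\in G}w_iy_i\big|\le\normtwo{\mu_{\ws}-\mus}+\sqrt{12\eps\delta_0}$.
\end{proof}

The theorems of~\cite{CDGS20} make two assumptions on the sample. One is the second inequality in~\eqref{eqn:stable} with $\delta_0=\Theta(\eps\log(1/\eps))$, which gives $f(\ws)\le1+\delta_0$. The other is that the conclusion of the certificate lemma holds. At the single point $\ws$, that assumption says $\normtwo{\mu_{\ws}-\mus}=O(\sqrt{\eps\delta_0})$. Their hypotheses therefore imply ours.

\section{The Softmax Objective} \label{apx:softmax}

The smoothed objective of~\cite{CDGS20} is
\[
h(w)=\frac1\rho\ln\tr\exp(\rho\Sigma_w),\qquad\rho=\frac{\ln d}{\eps}.
\]
(When $d=1$, take $\rho=1/\eps$; then $h=f$.) Its gradient at $w$ is the gradient of $Y\bullet\Sigma_w$ with $Y=\exp(\rho\Sigma_w)/\tr\exp(\rho\Sigma_w)$ held fixed. If $Y$ has eigenvalues $\pi_j$, then the corresponding eigenvalues of $\Sigma_w$ are $h(w)+\rho^{-1}\ln\pi_j$. A distribution on $d$ points has entropy at most $\ln d$, so
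\[
Y\bullet\Sigma_w=h(w)+\frac1\rho\sum_j\pi_j\ln\pi_j\ge f(w)-\eps .
\]
Thus $Y$ is admissible, and Theorem~\ref{thm:pgd} covers projected gradient descent on $h$. The structural result~\cite[Theorem~C.5]{CDGS20} is the case $\gamma=O(\log(1/\eps))$ of the following statement.

\begin{theorem}[Stationary points of the softmax]
Assume Condition~\eqref{eqn:stable}. Let $w\in\KK$ satisfy $\nabla h(w)^\top(\tilde w-w)\ge-\gamma\normtwo{\tilde w-w}$ for all $\tilde w\in\KK$. Then $\normtwo{\mu_w-\mus}=O(\sqrt{\eps\delta}+\gamma/\sqrt N)$.
\end{theorem}

\begin{proof}
Taking $\tilde w=\ws$ and using~\eqref{eqn:diam} gives $g^\top(w-\ws)\le\gamma\sqrt{10\eps/N}\le\delta+3\gamma^2/N$. Now apply Lemma~\ref{lem:gap}.
\end{proof}

\begin{remark}[Returning the shortest step]
The softmax algorithm in~\cite{CDGS20} returns the iterate $w_t$ that minimizes $\normtwo{w_{t+1}-w_t}$. For completeness, we check that this rule also works. Let $\eta\le\min(\eps,1/\rho)/(ND^4)$.

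For $w,w'\in\KK$, put $H=\sum_i(w_i'-w_i)(X_i-\mu_w)(X_i-\mu_w)^\top$. Then $\Sigma_{w'}\preceq\Sigma_w+H$ and $\normtwo H^2\le ND^4\normtwo{w'-w}^2$. We use the Golden--Thompson inequality, $\tr e^{A+B}\le\tr(e^Ae^B)$ for symmetric $A,B$, and Hoeffding's lemma, $\ln\mathbb Ee^{\rho\xi}\le\rho\,\mathbb E\xi+\rho^2c^2/2$ for $|\xi|\le c$. They give
\[
h(w')-h(w)\le\frac1\rho\ln\tr(Ye^{\rho H})\le Y\bullet H+\frac\rho2\normtwo H^2\le g^\top(w'-w)+\frac1{2\eta}\normtwo{w'-w}^2 .
\]
A projected step $w'=\PP_\KK(w-\eta g)$ of length $\ell$ has $g^\top(w'-w)\le-\ell^2/\eta$, so it lowers $h$ by at least $\ell^2/(2\eta)$. Since $0\le h\le D^2+\eps$, the shortest of $T\ge(D^2+\eps)/(\eps\eta N)$ steps has $\ell\le\eta\sqrt{2\eps N}$. At that step, \eqref{eqn:step} and~\eqref{eqn:diam} give
\[
g_t^\top(w_t-\ws)\le\frac\ell\eta\sqrt{10\eps/N}+\frac\eps2\le5\eps,
\]
and Lemma~\ref{lem:gap} bounds the error by $O(\sqrt{\eps\delta})$. With the largest allowed $\eta$ and $D=\tilde O(\sqrt d)$, this takes $\tilde O(d^3/\eps^2)$ iterations, which is within the bound $\tilde O(Nd^3/\eps)$ of~\cite{CDGS20}.
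\end{remark}

\end{document}
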